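# How Many Regimes? Designing the Learning Curve of Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ features, naïve Bayes approaches its asymptotic error after $O(\log n)$ samples and logistic regression after $O(n)$. This is commonly read as predicting "two regimes": naïve Bayes leads at first, and logistic regression then overtakes it for good. We ask how many regimes there can be. For every $\epsilon>0$, we construct a linearly separable distribution on which naïve Bayes settles quickly at error $1/4$, while the test error of logistic regression switches between exactly $0$ and $1-o(1)$ at least $n^{1-\epsilon}$ times along a single stream of i.i.d. data. The exponent is optimal, since approximately separable distributions have $O(n)$ regimes. When the sample size is Poisson distributed, the largest number of regimes is $\Theta(\sqrt n)$. These lower bounds use a weight bound polynomial in $n$, and a constant weight bound still allows $n^{\Omega(1)}$ regimes. We also show that logistic regression can follow any slowly varying learning curve, and that classifiers which fit each class separately cannot reproduce its fastest oscillations. The proofs embed quadratic programs with random constraints in logistic regression.

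## 1. Introduction

A linear head on frozen features is a standard way to reuse a pre-trained network, and the amount of labeled data often guides the choice of head. The guidance goes back to Ng and Jordan (2001), who showed that naïve Bayes can approach its asymptotic error much sooner than logistic regression approaches its lower one. Zheng et al. (2023) extended the analysis to several classes and to training with the logistic loss. They also observed the resulting "two regimes" on the features of several vision models.

This theory describes the ends of the two learning curves and leaves the middle open. Suppose that naïve Bayes has converged and that logistic regression has overtaken it. Can the lead change again, and if so, how many times? To our knowledge, this number has not been studied.

In Section 3, we determine its exponent. Logistic regression can pass from a perfect classifier to one that is wrong on almost every input, and back, after every $O(\log^3 n)$ new samples. This gives $n^{1-\epsilon}$ regimes, against an upper bound of $O(n)$. We also show that the curve can be prescribed arbitrarily at a coarser resolution, which gives the exact order $\Theta(\sqrt n)$ for Poisson sample sizes. Two classes suffice. Both constructions come from one framework, in which a few training examples read the sample size from the cost of memorizing the others.

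In Section 4, we discuss the implications. The crossings persist under all five assumptions of Zheng et al. (2023). In contrast, generative classifiers that fit each class separately satisfy an inequality that excludes our oscillating curve in every dimension.

## 2. Preliminaries

Let $\mathcal X=[0,1]^n$ and $\mathcal Y=\{-1,+1\}$. To avoid rounding, $n$ is a multiple of $4$. Norms are Euclidean unless marked, and $\mathbb V$ denotes variance. The hypothesis set is
$$\mathcal H_{lin}=\{x\mapsto\langle w,x\rangle+b:\ \|w\|\le W,\ |b|\le B\}.$$
Unless stated otherwise, $B\ge0$ is arbitrary. For a distribution $\mathcal D$, write
$$R_{0-1}(h)=\mathbb P(yh(x)\le0),\qquad R_{log}(h)=\mathbb E\log(1+e^{-yh(x)}),\qquad R^*_{log}=\min_{h\in\mathcal H_{lin}}R_{log}(h).$$

### 2.1. Discriminative vs. Generative Classifiers

Given $m$ i.i.d. examples, logistic regression returns any minimizer $h_{Dis,m}\in\mathcal H_{lin}$ of the empirical logistic loss.

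Naïve Bayes models feature $l$ by a Gaussian with class mean $\mu_{yl}$ and pooled within-class variance $\sigma_l^2$. Its population score is
$$\Delta a(x)=\sum_{l=1}^n\frac{\mu_{+l}-\mu_{-l}}{\sigma_l^2}\Big(x_l-\frac{\mu_{+l}+\mu_{-l}}2\Big)+\log\frac{\mathbb P(y=1)}{\mathbb P(y=-1)}.$$
The classifier $h_{Gen,m}$ substitutes empirical estimates. On samples where a learner is undefined, its output is arbitrary.

The following definition collects the circumstances in which one expects two regimes. The absolute constant $c_1>0$ is fixed in Appendix B.1.

**Definition 2.1 (Benign distribution).** A distribution is $(\eta,\nu)$-*benign* if:

1. The classes are balanced and $\sigma_l^2\ge1/100$ for all $l$.
2. $\sum_l(\mu_{+l}-\mu_{-l})^2/(2\sigma_l^2)\ge c_1n$.
3. $\mathbb V[\Delta a(x)\mid y]\le\eta n^2/c_1$ for both labels.
4. $R^*_{log}\le\nu$, and every minimizer of $R_{log}$ in $\mathcal H_{lin}$ has zero error.
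5. $R_{0-1}(\Delta a)=\eta$, and $R_{0-1}(h_{Gen,m})=\eta$ with probability at least $1-16e^{-c_1m}$.

### 2.2. Regimes

The learning curves are $e_{Dis}(m)=\mathbb ER_{0-1}(h_{Dis,m})$ and $e_{Gen}(m)=\mathbb ER_{0-1}(h_{Gen,m})$. The Poisson version of a curve $e$ is $\tilde e(\lambda)=\mathbb E\,e(\mathrm{Poi}(\lambda))$. It describes data that arrive at random during a fixed collection period.

**Definition 2.2 (Number of regimes).** The number of $\gamma$-*regimes* of $\mathcal D$ is the greatest length of a sequence $m_1<m_2<\cdots$ along which $e_{Dis}-e_{Gen}$ is alternately at least $\gamma$ and at most $-\gamma$. Let $\mathcal N_\gamma(n,W)$ be its supremum over all distributions with $R^*_{log}\le\gamma/2$. Define $\widetilde{\mathcal N}_\gamma(n,W)$ in the same way from the Poisson curves.

The condition on $R^*_{log}$ expresses the approximate separability that motivates linear heads.

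## 3. Theory

Section 3.1 states the main results, and Section 3.2 presents the framework behind them.

### 3.1. On the Number of Regimes

We begin with a distribution on which the test error oscillates between the two extremes.

**Theorem 3.1 (Rapid oscillation, proof in Appendix A.1).** *For every $\epsilon\in(0,1]$ there is $C$ with the following property. Let $M\ge C$ and $L\in[\log^3M,M]$ be integers, let $n\ge M^{1+\epsilon}$, and let $\eta\in[M^{-1}\log^2M,\,1/4]$. There is a distribution such that, for every $W\ge M^C/\sqrt n$:*

1. *The distribution is $(\eta,e^{-M})$-benign.*
2. *With probability at least $1-M^{-2}$ over one i.i.d. sequence, its prefixes of lengths $m\in[M,2M]$ all satisfy*
$$R_{0-1}(h_{Dis,m})\ \begin{cases}\ge1-M^{-\epsilon/2}&\text{if }m\equiv L\pmod{4L},\\ =0&\text{if }m\equiv3L\pmod{4L}.\end{cases}$$

The labels here are noiseless. A perfect classifier receives $2L$ further examples, all of which it already classifies correctly, and retraining makes it wrong almost everywhere.

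At a coarser resolution, the curve can have any shape.

**Theorem 3.2 (Arbitrary learning curves, proof in Appendix A.2).** *For every $\epsilon\in(0,1]$ there is $C$ with the following property. Let $M\ge C$ be an integer, $n\ge CM$, $\eta\in[M^{-1/3},1/4]$, and*
$$C\big(M^{1/3}\log M+M/\sqrt n\big)\le\ell\le M.$$
*Let $f:[0,M]\to[0,1]$ be $(1/\ell)$-Lipschitz. There is a distribution that, for every $W\ge M^C/\sqrt n$, is $(\eta,e^{-M})$-benign and satisfies*
$$\mathbb E\,\big|R_{0-1}(h_{Dis,m})-f(m)\big|\le\epsilon\qquad\text{for all integers }m\in[\ell,M].$$

Together with elementary upper bounds, these constructions answer our question.

**Theorem 3.3 (Number of regimes, proof in Appendix A.3).** *Fix $\gamma\in(0,1/4)$ and $\epsilon\in(0,1]$. There is $C$ such that the following hold for all $n\ge C$.*

1. *For every $W$, $\ \mathcal N_\gamma(n,W)\le Cn$ and $\widetilde{\mathcal N}_\gamma(n,W)\le C\sqrt n$.*
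2. *For $W\ge n^C$, $\ \mathcal N_\gamma(n,W)\ge n^{1-\epsilon}$ and $\widetilde{\mathcal N}_\gamma(n,W)\ge\sqrt n/C$.*
3. *For $W\ge n^{-1/4}$, $\ \mathcal N_\gamma(n,W)\ge n^{1/C}$.*

Part 3 covers every fixed weight bound once $n$ is large.

### 3.2. Sampled-Program Framework

Weakly constrained logistic regression nearly maximizes the margin (Rosset et al., 2003), so each example acts as a linear constraint. It is convenient to design the constraints directly.

**Definition 3.1 (Sampled program).** A *sampled program* has variables $(v,\zeta)\in\mathbb R^d\times\mathbb R^k$ and an objective
$$Q(v,\zeta)=\tfrac12\langle v,Av\rangle+\langle c,\zeta\rangle,\qquad\tfrac12I\preceq A\preceq I.$$
It has finitely many affine constraints $F_i\ge0$, with probabilities $p_i$ summing to one. One constraint, the *anchor*, is $F_0\equiv0$. For an index set $J$, let $\Pi_J$ be the problem of minimizing $Q$ subject to the constraints in $J$.

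The program has *size at most $Z$* if two conditions hold. First, $d+k$, $\|c\|$, all $1/p_i$, and the norms of the coefficient vectors of all $F_i$ (constant terms included) are at most $Z$. Second, some point of norm at most $Z$ satisfies $F_i\ge1$ for all $i\ne0$.

**Proposition 3.1 (Simulation, proof in Appendix B.1).** *There is an absolute constant $C_0$ with the following property. Take a sampled program of size at most $Z$, where $Z\ge C_0$. Let $\eta\in[p_0,1/4]$ and $n\ge4(d+k+1)$. There is a distribution whose examples are generated from indices $i\sim p$, with eight equally likely examples for the anchor, such that for all $W\ge Z^{C_0}/\sqrt n$:*

1. *The distribution is $(\eta,e^{-Z})$-benign.*
2. *Suppose a training set of size $m\le Z$ contains all eight anchor examples and has index set $J$. Suppose $\Pi_J$ has a minimizer $(v^*,\zeta^*)$ with $\|\zeta^*\|\le Z$. Then $h_{Dis,m}$ is correct on all examples with index in $J$. If $F_i$ depends only on $v$, then $h_{Dis,m}$ is correct on all examples with index $i$ when $1+F_i(v^*)\ge1/Z$, and wrong on all of them when $1+F_i(v^*)\le-1/Z$.*

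Most of our constraints are *memory constraints* $\langle a,v\rangle\ge1$. Here $a$ ranges over a finite set $\mathcal A$ that admits a vector $\bar v$ with $\langle a,\bar v\rangle=1$ for all $a\in\mathcal A$. For nonempty $S\subseteq\mathcal A$, let $v_S$ be the shortest vector satisfying the constraints in $S$, and put
$$T(S)=\|v_S\|^2,\qquad H=\|\bar v\|^2\ge T(S).$$

The vector $v_S$ gives score zero to every $a$ orthogonal to $S$. A small ripple in the objective can therefore decide all these predictions at once. To create the ripple, we halve the quadratic cost in direction $\bar v$ by taking
$$A=I-\bar v\bar v^\top/(2H).\tag{1}$$
A few *control constraints* then restore the missing half in piecewise linear form.

**Proposition 3.2 (Readout, proof in Appendix B.2).** *Let $\Psi:\mathbb R\to\mathbb R$ be convex, piecewise linear, and nondecreasing on $[0,\infty)$. Put $T=T(S)$. The minimizer of*
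$$\tfrac12\langle v,Av\rangle+\Psi(\langle\bar v,v\rangle)/(2H)\quad\text{subject to }\langle a,v\rangle\ge1\ \ (a\in S)$$
*is $v^*=(1-\xi)v_S+\xi\bar v$, where $\xi\le1$ satisfies*
$$\theta\in\partial\Psi(\tau),\qquad\theta:=T-\xi(H+T),\qquad\tau:=\langle\bar v,v^*\rangle=T+\xi(H-T).\tag{2}$$
*In particular, $|\tau-T|\le|\theta-T|$ and $\theta-\tau=-2H\xi$.*

Vectors orthogonal to $S$ now have score $\xi$, a function of $T$ that we control through $\Psi$.

It remains to make $T$ reveal the sample size. For orthonormal memory vectors, $T$ counts the distinct vectors seen, which suffices for Theorem 3.2. However, repetitions make this count fluctuate by about $m/\sqrt n$. For Theorem 3.1, we use many more vectors than dimensions. We choose their geometry so that overlaps, although they change $T$, almost preserve its residue modulo a suitable real number.

**Proposition 3.3 (Modular counter, proof in Appendix B.3).** *Fix an integer $q\ge2$. For all large $M$ and all integers $L\ge1$, there are $\mathcal A\subset\mathbb R^d_{\ge0}$ and $\bar v$ as above, and $\delta>0$, with the following properties.*

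1. *$d=O_q(M^{1+5/q})$ and $H\ge1$. The quantities $|\mathcal A|$, $\max_a\|a\|$, $H$, $\delta$ and $1/\delta$ are at most $M^{O_q(1)}$.*
2. *For any $2M$ elements of $\mathcal A$, at least a $1-M^{-4/q}$ fraction of $\mathcal A$ is orthogonal to all of them.*
3. *Let $a_1,a_2,\ldots$ be i.i.d. uniform on $\mathcal A$. With probability at least $1-2M^{-3}$, for all $1\le j\le2M$, the number $T(\{a_1,\ldots,a_j\})/(2\delta)$ is within $2/M$ of $j/(4L)$ modulo $1$.*

## 4. Implications

### 4.1. Analyzing the Assumptions

Conditions 1 and 2 of Definition 2.1 give Assumptions 3.1–3.3 of Zheng et al. (2023). As in their calculations, divergences and likelihood ratios refer to the fitted Gaussian marginals. Their Assumption 3.4 asks for $\mathbb V[\Delta a\mid y]=O(n^r)$ with $r<2$, which follows from condition 3 when $\eta=n^{r-2}$. Their Assumption 3.5 asks for a small approximation error. It follows from condition 4 for every fixed $B>0$ and large $M$.

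Given $r\in(1,2)$, take $\epsilon$ so small that $(1+\epsilon)(2-r)<1$. Apply Theorem 3.1 with $M=\lfloor n^{1/(1+\epsilon)}\rfloor$, $L=\lceil\log^3M\rceil$ and $\eta=n^{r-2}$. Then $e_{Gen}=(1+o(1))\eta$ on $[M,2M]$, while $e_{Dis}$ alternates between at most $M^{-2}=o(\eta)$ and $1-o(1)$. **Thus the curves can cross $n^{1-\epsilon}$ times under all five assumptions**, for polynomially large $W$.

For fixed $W$, take $M=\lfloor n^{1/(4C)}\rfloor$ and $\eta=M^{-1/2}$ instead. This gives $n^{\Omega(1)}$ crossings with some $r<2$. All these crossings occur before $m=n$, so they are compatible with an $O(n)$ sample bound.

### 4.2. On the Learning Curves of Generative Classifiers

Call a classifier *class-wise* if it predicts $+1$ when $a_+(x,S_+)>a_-(x,S_-)$ and $-1$ otherwise. Here $S_\pm$ are the training inputs of the two classes, and the score functions are arbitrary. This is essentially the notion of generative classifier used by Zheng, Achanta and Benjamini (2016). It includes discrete naïve Bayes, Gaussian naïve Bayes with class-specific variances, and quadratic discriminant analysis. It does not include pooled variances.

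**Proposition 4.1 (Proof in Appendix C).** *There is an absolute constant $C$ such that, if both classes have probability at least $\rho_1$, the learning curve $e$ of any class-wise classifier satisfies*
$$|e(m)-2e(m+L)+e(m+2L)|\le1+CL/\sqrt{\rho_1m}\qquad(m,L\ge1).$$

The curve in Theorem 3.1 can have second differences of size $2-o(1)$ at spacing $o(\sqrt m)$. No class-wise classifier can match it to within $1/4-o(1)$, in any dimension, as long as the class probabilities stay bounded below.

## 5. Related Work

### 5.1. Discriminative vs. Generative Learning

Ng and Jordan (2001) and Zheng et al. (2023) bound the time each classifier needs to approach its limit. Liang and Jordan (2008) compare such estimators asymptotically. Xue and Titterington (2008) question the reliability of the two-regime picture on empirical and simulated data. These works do not bound the number of crossings.

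### 5.2. Non-monotone Learning Curves

Loog et al. (2019) prove that the surrogate risk of standard empirical risk minimizers can increase at arbitrarily large sample sizes. They also compute a serrated curve for the absolute loss. Loog and Viering (2022) survey related examples.

The closest design theorem is that of Chen et al. (2021), who prescribe the rises and falls of the least-squares risk as features are added. Nakkiran et al. (2021) exhibit several peaks in the sample size for linear regression. Moisescu-Pareja and Dohmatob (2026) obtain arbitrarily many peaks in random-feature regression from heterogeneous covariance scales.

Our results concern classification error as samples are added from one distribution. They prescribe the values of the curve, control individual runs, and attain the optimal exponent for the number of swings.

### 5.3. Optimization Paths and Encodings

Gärtner et al. (2012) show that a few points can give an SVM regularization path exponentially many bends. This is the closest precedent for our control constraints. Their parameter is set by the user on a fixed data set, whereas ours must be recovered from a random sample.

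Lemma A.1 uses the folding idea of Ben-Tal and Nemirovski (2001), in a form close to the parabola approximations of Yarotsky (2017) and Beach et al. (2022). Our counter uses the codes of Kautz and Singleton (1964) and the coprime moduli of Gödel (1931).

## 6. Conclusion

Fast convergence of naïve Bayes and a lower asymptote for logistic regression do not imply two regimes. The worst-case number is almost linear in the dimension, and of order $\sqrt n$ for Poisson sample sizes. Before it converges, logistic regression can follow any slowly varying curve.

**Limitations.** Our distributions are engineered, and the decisive information lies in feature perturbations of polynomially small size. We do not claim that pre-trained features behave this way. The exact order between $n^{1-\epsilon}$ and $n$, the best exponent for fixed $W$, and the case $r=1$ in Section 4.1 remain open.

## References

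- Beach, B., Hildebrand, R., and Huchette, J. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.*, 2022.
- Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Chen, L., Min, Y., Belkin, M., and Karbasi, A. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.
- Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012.
- Gödel, K. Über formal unentscheidbare Sätze der Principia Mathematica und verwandter Systeme I. *Monatsh. Math. Phys.*, 1931.
- Kautz, W. and Singleton, R. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- Liang, P. and Jordan, M. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. *ICML*, 2008.
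- Loog, M. and Viering, T. A survey of learning curves with bad behavior. arXiv:2211.14061, 2022.
- Loog, M., Viering, T., and Mey, A. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
- Moisescu-Pareja, M.-A. and Dohmatob, E. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.
- Nakkiran, P., Venkat, P., Kakade, S., and Ma, T. Optimal regularization can mitigate double descent. *ICLR*, 2021.
- Ng, A. and Jordan, M. On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. *NIPS*, 2001.
- Rosset, S., Zhu, J., and Hastie, T. Margin maximizing loss functions. *NIPS*, 2003.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Xue, J.-H. and Titterington, D. M. Comment on "On discriminative vs. generative classifiers". *Neural Process. Lett.*, 2008.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
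- Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C., and Zhu, J. Revisiting discriminative vs. generative classifiers: Theory and implications. *ICML*, 2023.
- Zheng, C. Y., Achanta, R., and Benjamini, Y. How many faces can be recognized? Performance extrapolation for multi-class classification. arXiv:1606.05228, 2016.

## A. Proofs of Section 3.1

### A.1. Proof of Theorem 3.1

We first describe a function with $2^k$ linear pieces using $2k$ constraints.

**Lemma A.1 (Folding).** *For $k\ge1$, let $\Psi_k(t)=\max\{jt-j^2/2:\ j\text{ odd},\ |j|<2^k\}$. Then*
$$\Psi_k(t)=\min\Big\{\sum_{i=0}^{k-1}\big(2^i\zeta_i+4^i/2\big):\ \zeta_i+2^i\ge|\zeta_{i+1}|\ \ (0\le i<k),\ \ \zeta_k=t\Big\}.$$
*The minimum is attained when all constraints are equalities.*

*Proof.* Put $\Psi_0=0$ and $g=2^{k-1}$. Writing each positive odd $j<2^k$ as $g+j'$ gives $\Psi_k(t)=G(|t|-g)$, where
$$G(\zeta)=\Psi_{k-1}(\zeta)+g\zeta+g^2/2.$$
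The slopes of $\Psi_{k-1}$ exceed $-g$, so $G$ is increasing. Hence $\Psi_k(t)=\min\{G(\zeta):\zeta+g\ge|t|\}$, and induction completes the proof. ∎

We now prove the theorem. Throughout, $M$ is large in terms of $\epsilon$.

**The program.** Apply Proposition 3.3 with $q=\lceil6/\epsilon\rceil$. Let $k=O_q(\log M)$ be the least integer with $2^k>H/\delta+2$. Use the matrix (1) and the objective
$$Q=\tfrac12\langle v,Av\rangle+\frac{\delta^2}{2H}\sum_{i<k}2^i\zeta_i.$$
The memory constraints are $F_a=\langle a,v\rangle-1\ge0$. The $2k$ control constraints are $\zeta_i+2^i\pm\zeta_{i+1}\ge0$, where $\zeta_k$ abbreviates $\langle\bar v,v\rangle/\delta$. Give the anchor and each control constraint probability $p_0=32\log M/M\le\eta$. Spread the remaining mass uniformly over $\mathcal A$.

When all control constraints are present, Lemma A.1 eliminates $\zeta$. Up to an additive constant, this leaves the problem of Proposition 3.2 with
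$$\Psi(\tau)=\delta^2\Psi_k(\tau/\delta).$$

We check the size. At $v=2\bar v$ and $\zeta_i=2H/\delta$, every constraint other than the anchor has value at least $1$. In (2), we have $|\theta|\le2^k\delta$, so $|\tau|\le2H+2^k\delta$. The optimal $\zeta$ satisfies $|\zeta_i^*|\le|\tau|/\delta+2^k$. We can therefore fix $Z=M^{O_q(1)}$ that bounds the size of the program, $\|\zeta^*\|$, $2M$ and $8H/\delta$.

Since $5/q<\epsilon$, we have $4(d+k+1)\le n$. Proposition 3.1 supplies the distribution and part 1 of the theorem.

**The sample.** Consider three events.

- The first $M$ examples include all control constraints and all eight anchor examples. This fails with probability at most $(2k+8)M^{-4}$.
- At most $L/4$ of the first $2M$ examples are not memory examples. Their expected number is $O_q(\log^2M)$, so Chernoff's bound gives failure probability at most $2^{-L/4}$.
- The memory vectors drawn, which form an i.i.d. uniform sequence, satisfy part 3 of Proposition 3.3.

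All three hold with probability at least $1-M^{-2}$. Assume that they do.

At time $m\in[M,2M]$, the number of memory examples lies in $[m-L/4,m]$. Let $S$ be their set. Then $T(S)/(2\delta)$ is within $1/16+2/M\le1/8$ of $m/(4L)$ modulo $1$.

**The error.** For every odd $j$ with $|j|<2^k$, the slope of $\Psi$ on $((j-1)\delta,(j+1)\delta)$ is $j\delta$. Moreover,
$$1+F_a(v^*)=\xi+(1-\xi)\langle a,v_S\rangle.\tag{3}$$
By the KKT conditions, $v_S$ is a nonnegative combination of $S$. Thus $\langle a,v_S\rangle\ge0$ for all $a\in\mathcal A$, with equality when $a$ is orthogonal to $S$.

Suppose $m\equiv3L\pmod{4L}$. Then $T/\delta\in[j+\frac14,j+\frac34]$ for an odd $j$ with $|j|<2^k$. If $\xi<\delta/(8H)$, then (2) gives
$$\tau<T+\delta/8<(j+1)\delta,\qquad\theta>T-\delta/4\ge j\delta.$$
This contradicts $\theta\in\partial\Psi(\tau)$. Hence $\xi\ge\delta/(8H)\ge1/Z$. By (3) and Proposition 3.1, every memory example is classified correctly. All other indices occur in the sample, so the error is zero.

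Suppose $m\equiv L\pmod{4L}$. Then $T/\delta\in[j-\frac34,j-\frac14]$ for such a $j$. If $\xi>-\delta/(8H)$, then $\tau>(j-1)\delta$ and $\theta<j\delta$, again a contradiction. Hence $\xi\le-1/Z$, and every memory example orthogonal to $S$ is misclassified. Since $4/q>\epsilon/2$, the error is at least
$$\big(1-(2k+1)p_0\big)\big(1-M^{-4/q}\big)\ge1-M^{-\epsilon/2}.\qquad∎$$

### A.2. Proof of Theorem 3.2

It suffices to obtain the bound $O(\epsilon)$, with an absolute constant, for $\epsilon\le1/10$. Let $N=\min(\lfloor n/8\rfloor,M^2)$ and let $\mathcal A$ be the standard basis of $\mathbb R^N$. Then $\bar v=\mathbf1$, $H=N$ and $T(S)=|S|$.

**The probabilities.** Put $t_j=j\epsilon^2\ell$ for $0\le j\le\lceil2M/(\epsilon^2\ell)\rceil$. There will be one control constraint for each $j$, with probability $6\log M/(t_j+\ell)$. Give the anchor probability $16\log M/\ell\le\eta$. These probabilities sum to $\bar p=O(\log^2M/(\epsilon^2\ell))$. Spread the rest uniformly over the $N$ memory constraints. For large $C$,
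$$\bar p\le\epsilon,\qquad M/N\le\epsilon,\qquad M\bar p+M^2/N\le\epsilon^4\ell^2.$$

After $m$ examples, $T$ has mean $\bar T(m)$, where
$$\bar T(t)=N\big(1-(1-(1-\bar p)/N)^t\big).$$
On $[0,M]$, we have $\bar T'\ge(1-\bar p)(1-M/N)\ge1/2$. Thus $G=f\circ\bar T^{-1}$, extended as a constant beyond $\bar T(M)$, is $(2/\ell)$-Lipschitz.

**The program.** Let $\Psi$ be continuous, with $\Psi(0)=0$ and slope $t_j+\epsilon\ell G(t_j)$ on $[t_j,t_j+\epsilon^2\ell]$. Extend its first and last pieces to infinity. The slopes are nonnegative and increasing, so $\Psi$ is the maximum of its affine pieces $\psi_j$.

Use one variable $\zeta$, the matrix (1), and $Q=\frac12\langle v,Av\rangle+\zeta/(2N)$. The control constraints are $\zeta-\psi_j(\langle\mathbf1,v\rangle)\ge0$. The memory constraints are
$$F_i=\frac{v_i-1}{1+\vartheta_i}\ge0,\qquad\vartheta_i=\frac{\epsilon\ell}{2N}\cdot\frac iN\qquad(1\le i\le N).$$
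At $v=3\cdot\mathbf1$ and $\zeta=\Psi(3N)+1$, all these constraints have value at least $1$. The program has size at most $Z=M^4$, and we apply Proposition 3.1.

**The sample.** Fix $m\in[\ell,M]$. Each anchor example, and each control constraint with $t_j\le2m$, is missed with probability at most $M^{-2}$. There are at most $M$ of them.

The Efron–Stein inequality states that $\mathbb VT\le\sum_i\mathbb E(T-T_i)^2$ whenever $T_i$ does not depend on example $i$ (Boucheron et al., 2013, Theorem 3.1). Let $T_i$ be one plus the count without example $i$. Then $(T-T_i)^2$ indicates that example $i$ is a non-memory example or shares its index with another example. Therefore
$$\mathbb VT\le m(\bar p+m/N)\le\epsilon^4\ell^2.$$

With probability $1-O(\epsilon)$, all the constraints and anchor examples just listed are seen and $|T-\bar T(m)|\le\epsilon\ell$. Assume this, so that $0.4\ell\le T\le m$.

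**The error.** Eliminating $\zeta$ gives the problem of Proposition 3.2 for the maximum of the observed pieces. That function agrees with $\Psi$ on $[0,2m]$. At $t\in(0,2m)$, each subgradient $\theta'$ is a convex combination of slopes whose knots satisfy $|t_j-t|\le\epsilon^2\ell$. Hence
$$|\theta'-t-\epsilon\ell G(t)|\le2\epsilon^2\ell.\tag{4}$$

In (2), $\tau-T$ and $\theta-T$ have opposite signs or both vanish. Subgradients are monotone, so $\theta$ lies between $T$ and a subgradient at $T$. By (4), $|\tau-T|\le|\theta-T|\le2\epsilon\ell$. In particular, $\tau\in(0,2m)$ and $|\zeta^*|=\Psi(\tau)\le Z$.

Now apply (4) at $\tau$, using $|\tau-\bar T(m)|\le3\epsilon\ell$ and $\theta-\tau=-2N\xi$. This gives
$$\Big|\frac{2N\xi}{\epsilon\ell}+f(m)\Big|\le8\epsilon.$$

For an unseen memory index $i$, we have $1+F_i(v^*)=(\xi+\vartheta_i)/(1+\vartheta_i)$. If $|i/N-f(m)|\ge9\epsilon$, this has the sign of $i/N-f(m)$ and magnitude at least $\epsilon^2\ell/(4N)\ge1/Z$. The examples with such an index are therefore misclassified exactly when $i/N<f(m)$.

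All other indices together have probability at most $18\epsilon+(M+1)/N+\bar p=O(\epsilon)$. So the error is $f(m)+O(\epsilon)$ on an event of probability $1-O(\epsilon)$. ∎

### A.3. Proof of Theorem 3.3

**Upper bounds.** The expected empirical logistic loss of $h_{Dis,m}$ is at most $R^*_{log}\le\gamma/2$. Its expected training error is therefore at most $\gamma/(2\log2)<0.73\gamma$.

For a class of sets of VC dimension $V$, the expected maximal deviation between frequencies and probabilities is $O(\sqrt{V/m})$ (Vershynin, 2018, Theorem 8.3.23). Here $V\le n+1$. Thus $e_{Dis}(m)\le0.8\gamma$ for all $m\ge m_0$, where $m_0=\Theta(n/\gamma^2)$. Naïve Bayes cannot lead by $\gamma$ there, so $\mathcal N_\gamma\le m_0+1$.

Chebyshev's inequality then gives $\tilde e_{Dis}(\lambda)\le0.9\gamma$ for $\lambda\ge2m_0$. Two Poisson laws have Hellinger affinity $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$, so their total variation distance is at most $|\sqrt\lambda-\sqrt{\lambda'}|$. A change of $2\gamma$ in $\tilde e_{Dis}-\tilde e_{Gen}$ therefore requires $\sqrt\lambda$ to increase by at least $\gamma$. Hence $\widetilde{\mathcal N}_\gamma\le\sqrt{2m_0}/\gamma+2$.

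**Lower bounds.** Take $\eta=1/4$, so that $e_{Gen}(m)=1/4+O(e^{-c_1m})$. All distributions below have $R^*_{log}\le e^{-M}\le\gamma/2$.

Theorem 3.1 with $L=\lceil\log^3M\rceil$ gives at least $M/(2L)-1$ regimes. Let $C'$ be its constant. Choose $M=\lfloor n^{1/(1+\epsilon)}\rfloor$ for part 2, and $M=\lfloor n^{1/(4C')}\rfloor$ for part 3.

For the Poisson bound, apply Theorem 3.2 with accuracy $\epsilon_0=(1/4-\gamma)/4$ and $M=\Theta(n)$. Let $\ell$ be a sufficiently large multiple of $\sqrt n$. Let $f$ alternate between $0$ and $1$ on plateaus of length $2\ell$, joined by linear ramps of length $\ell$.

At a plateau midpoint $\lambda\in[M/4,M/2]$, the Poisson sample size leaves the plateau with probability at most $M/\ell^2\le\epsilon_0$. There $\tilde e_{Dis}$ is within $2\epsilon_0$ of the plateau value, and $\tilde e_{Gen}=1/4+o(1)$. The $\Omega(\sqrt n)$ midpoints give the required regimes. ∎

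## B. Proofs of Section 3.2

### B.1. Proof of Proposition 3.1

**Step 1: a minimum-norm problem.** Add $\frac12Z^{-8}\|\zeta\|^2$ to $Q$, and let $(\tilde v,\tilde\zeta)$ minimize the result under the constraints in $J$. Under the hypothesis of part 2, the optimality of both points and $A\succeq I/2$ give
$$\tfrac14\|\tilde v-v^*\|^2\le Q(\tilde v,\tilde\zeta)-Q(v^*,\zeta^*)\le\tfrac12Z^{-6}.$$
For constraints depending only on $v$, it follows that
$$|F_i(\tilde v)-F_i(v^*)|\le1/(2Z).\tag{5}$$

In the coordinates $t=(A^{1/2}v,\ Z^{-4}\zeta+Z^4c)$, the new objective is $\frac12\|t\|^2$ up to a constant. Write $\tilde t$ for its minimizer, write $F_i(t)=\langle g_i,t\rangle+\alpha_i$, and put $U=Z^{11}$. The size bounds give $\|g_i\|,|\alpha_i|\le U$. They also give a point $t^\circ$ with $\|t^\circ\|\le U$ and $F_i(t^\circ)\ge1$ for $i\ne0$.

**Step 2: homogeneous constraints.** In dimension $D=d+k+1$, define
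$$z_i=\big((1+\alpha_i)/U^2,\ g_i\big),\qquad\omega^*=(U^2,\tilde t).$$
Then $\|z_i\|\le2U$, $\|\omega^*\|\le2U^2$, and $\langle\omega^*,z_i\rangle=1+F_i(\tilde t)$.

The KKT conditions give $\tilde t=\sum_{i\in J\setminus\{0\}}\lambda_ig_i$, with $\lambda_i\ge0$ and $\lambda_iF_i(\tilde t)=0$. The sum $\lambda$ of these multipliers satisfies
$$\lambda\le\sum_i\lambda_i\big(F_i(t^\circ)-F_i(\tilde t)\big)=\langle\tilde t,t^\circ-\tilde t\rangle\le U^2/4.$$
Set $\lambda_0=U^4-\sum_{i\ne0}\lambda_i(1+\alpha_i)$, so that $\lambda_0\ge U^4-U^3/2\ge3\lambda$. Then
$$\omega^*=\sum_{i\in J}\lambda_iz_i,\qquad\lambda_0+\lambda=\|\omega^*\|^2,\qquad\lambda_0-\lambda\ge\tfrac12\|\omega^*\|^2.\tag{6}$$

**Step 3: the distribution.** Let $u\in\mathbb R^n$ repeat the pattern $(1,1,-1,-1)$. Put $\kappa=4\lfloor n/(4D)\rfloor\ge n/(2D)$. Let $E$ be the $n\times D$ matrix whose $j$-th column repeats $(1,-1)$ on the $j$-th block of $\kappa$ coordinates and vanishes elsewhere. Then $E^\top E=\kappa I$, $E^\top u=E^\top\mathbf1=0$, and $\langle u,\mathbf1\rangle=0$.

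Draw $i\sim p$ and a sign $s$. For the anchor, $s$ is uniform. For other indices, $s=-1$ with probability $\eta'$, where $p_0/2+(1-p_0)\eta'=\eta$. Thus $\eta'\in[\eta/2,\eta]$ and $\mathbb P(s=-1)=\eta$. Independently, draw uniform signs $y$ and $s'$, and set
$$x=\tfrac12\mathbf1+\tfrac18(s'\mathbf1+ys\,u)+yU^{-2}Ez_i.\tag{7}$$
The last term has coordinates of size at most $2/U$, so $x\in[0,1]^n$.

**Step 4: logistic regression.** Put $\Gamma=W\sqrt\kappa/(U^2\|\omega^*\|)$. If $C_0$ is large, then $\Gamma\ge U^{10}$. For $h=(w,b)\in\mathcal H_{lin}$, equation (7) gives
$$yh(x)=\beta_0y+\beta_1ys'+\beta_2s+\Gamma\langle\omega,z_i\rangle,$$
where
$$\beta=\big(b+\tfrac12\langle w,\mathbf1\rangle,\ \tfrac18\langle w,\mathbf1\rangle,\ \tfrac18\langle w,u\rangle\big),\qquad\omega=\frac{E^\top w}{U^2\Gamma},\qquad\|\omega\|\le\|\omega^*\|.$$

The choice $b=0$ and $w=WE\omega^*/\|E\omega^*\|$ has $\beta=0$ and $\omega=\omega^*$. All its training margins are at least $\Gamma$. By comparison, each training margin $g$ of $h_{Dis,m}$ satisfies
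$$1+e^{-g}\le(1+e^{-\Gamma})^m\le1+2me^{-\Gamma}.$$
Thus $g\ge\Gamma-\Lambda$, where $\Lambda=\log(2m)\le U$.

Now let $(\beta,\omega)$ correspond to $h_{Dis,m}$. On the eight anchor examples, $(y,ys',s)$ takes every sign pattern. Consequently
$$\Gamma\langle\omega,z_0\rangle\ge\Gamma-\Lambda+\|\beta\|_1,\qquad\Gamma\langle\omega,z_i\rangle\ge\Gamma-\Lambda-\|\beta\|_1\quad(i\in J\setminus\{0\}).$$
Summing with the weights in (6) yields
$$\Gamma\langle\omega,\omega^*\rangle\ge\big(\Gamma-\Lambda+\tfrac12\|\beta\|_1\big)\|\omega^*\|^2.$$
Since $\|\omega\|\le\|\omega^*\|$, we obtain
$$\|\beta\|_1\le2\Lambda,\qquad\|\omega-\omega^*\|^2\le2\|\omega^*\|^2\Lambda/\Gamma\le8U^{-5}.$$
Therefore every example with index $i$ satisfies
$$\big|yh_{Dis,m}(x)/\Gamma-(1+F_i(\tilde t))\big|\le2U^{-9}+6U^{-3/2}<1/(2Z).$$
Together with (5) and $F_i(\tilde t)\ge0$ for $i\in J$, this proves part 2.

**Step 5: the distribution is benign.** The construction of $\omega^*$ did not use a minimizer of $\Pi_J$. Taking all indices for $J$, the comparison hypothesis in Step 4 shows that $R^*_{log}\le e^{-Z}$. Each example has probability at least $1/(8Z^2)$, so misclassifying one costs logistic risk more than $e^{-Z}$. This proves condition 4.

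For naïve Bayes, first omit the last term of (7). Then
$$\mu_{yl}=\tfrac12+\tfrac18yu_l(1-2\eta),\qquad\sigma_l^2=\frac{1+4\eta(1-\eta)}{64},\qquad\Delta a(x)=n\,ys\,c_\eta,$$
where $c_\eta=2(1-2\eta)/(1+4\eta(1-\eta))\in[\frac12,2]$.

Restoring the term changes each coordinate, mean and variance by $O(1/U)$. Each summand of $\Delta a$ is Lipschitz in these quantities while $\sigma_l^2\ge1/100$. Hence $\Delta a(x)=n(ys\,c_\eta+O(1/U))$. Since $\mathbb Vs\le4\eta$ and $1/U\le\eta$, conditions 1–3 follow for a small $c_1$. The population classifier errs exactly when $s=-1$.

Finally, suppose the frequencies of all eight values of $(y,s,s')$ are within a small absolute constant $c_2$ of their probabilities. Then all estimated means and variances, and the log prior ratio, are within $O(c_2+1/U)$ of their population values. So $h_{Gen,m}$ makes the same decisions as $\Delta a$. By Hoeffding's inequality, this event has probability at least $1-16e^{-2c_2^2m}$, which proves condition 5. ∎

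### B.2. Proof of Proposition 3.2

The graph of $\partial\Psi$ is a connected nondecreasing staircase over $\mathbb R$. As $\xi$ varies, the point $(\tau,\theta)$ in (2) traces a line that is vertical or has negative slope. The two therefore meet. At the intersection $\xi\le1$, since $\xi>1$ would give $\tau\ge H>0$ and $\theta<0$.

Write $v_S=\sum_{a\in S}\lambda_aa$, with $\lambda_a\ge0$ supported on tight constraints. Then $T=\sum_a\lambda_a=\langle\bar v,v_S\rangle$, so $\langle\bar v,v^*\rangle=T+\xi(H-T)$. Also,
$$\langle a,v^*\rangle-1=(1-\xi)(\langle a,v_S\rangle-1).$$
Thus $v^*$ is feasible, and constraints tight at $v_S$ remain tight. The objective has the subgradient
$$v^*+\frac{\theta-\tau}{2H}\bar v=v^*-\xi\bar v=\sum_{a\in S}(1-\xi)\lambda_aa$$
at $v^*$. These are the KKT conditions, and strong convexity gives uniqueness. ∎

### B.3. Proof of Proposition 3.3

**Fingerprints.** Choose a finite field $\mathbb F$ with $M^{1/q}\le|\mathbb F|\le2M^{1/q}$, and fix $6q^3$ of its points. The *fingerprint* of a polynomial of degree less than $6q$ is the indicator vector of its graph over these points. There are at least $M^6$ fingerprints, in dimension $6q^3|\mathbb F|$. Each has squared norm $6q^3$, and distinct fingerprints have integer inner products in $[0,6q)$.

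For a set of $j\le q$ distinct fingerprints, let $\rho$ be the squared distance from the origin to their convex hull. Then
$$6q^3/j\le\rho<6q^3/j+6q.$$
The lower bound drops the nonnegative cross terms, and the upper bound uses equal weights. These intervals are disjoint for $1\le j\le q$. Thus $\rho$ determines the size of the set, which we write as $j(\rho)$.

The Gram matrix is an integer matrix, positive definite by diagonal dominance. On their support, the optimal convex weights solve a nonsingular linear system with integer coefficients, so $\rho$ is rational. Only finitely many Gram matrices are possible. Hence the values of $\rho$ lie in a finite set $\mathcal V\subset\mathbb Q\cap[1,\infty)$, contained in the intervals above, that depends only on $q$.

**Moduli.** Choose a positive integer $\Delta_0$ such that all $r_\rho=\Delta_0\rho$, $\rho\in\mathcal V$, are integers. Let $Y=\max r_\rho$, and put
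$$\Delta=M^2\,Y!\,\Delta_0,\qquad P_\rho=1+\Delta\rho=1+M^2\,Y!\,r_\rho.$$
A prime dividing two different moduli $P_\rho$ and $P_{\rho'}$ would divide $r_{\rho'}P_\rho-r_\rho P_{\rho'}=r_{\rho'}-r_\rho$. It would then divide $Y!$, which is impossible. So the moduli are pairwise coprime.

By the Chinese remainder theorem, there is an integer $1\le\Omega\le\prod_\rho P_\rho=M^{O_q(1)}$ with
$$\Omega\equiv\big\lfloor P_\rho\,j(\rho)/(4L)\big\rfloor\pmod{P_\rho}\qquad(\rho\in\mathcal V).$$
Thus $\Omega/P_\rho$ is within $M^{-2}$ of $j(\rho)/(4L)$ modulo $1$. Set $\delta=\Delta/(2\Omega)$.

**Memory vectors.** Take $N=\lceil4M^{1+4/q}\rceil$ disjoint blocks of coordinates. An element of $\mathcal A$ equals $(\Delta^{-1/2},\varphi)$ on one block, for some fingerprint $\varphi$, and vanishes elsewhere. Let $\bar v$ equal $(\Delta^{1/2},0)$ on every block, so that $H=N\Delta$. Part 1 follows. Part 2 holds because $2M$ vectors occupy at most $2M$ blocks.

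Among $2M$ uniform draws, some block receives more than $q$ with probability at most $N(2M/N)^{q+1}\le M^{-3}$. Two draws share a fingerprint with probability at most $2M^2/M^6\le M^{-3}$. Suppose that neither happens.

Within one block, let $z$ be the point of the convex hull of the observed vectors nearest to the origin. The vector $z/\|z\|^2$ satisfies their constraints, and every feasible $v$ satisfies $\langle z,v\rangle\ge1$. The block therefore contributes
$$\frac1{\|z\|^2}=\frac1{\Delta^{-1}+\rho}=\frac{\Delta}{P_\rho}$$
to $T$. Since the blocks are orthogonal,
$$\frac{T(\{a_1,\ldots,a_j\})}{2\delta}=\sum_{\text{occupied blocks}}\frac{\Omega}{P_\rho}.$$
There are at most $2M$ terms, and their sizes $j(\rho)$ sum to $j$. This proves part 3. ∎

## C. Proof of Proposition 4.1

Draw a test example and an infinite sequence of training inputs from each class. Let $a_+(i)$ and $a_-(j)$ be the scores obtained from the first $i$ positive and the first $j$ negative inputs. Put $I(i,j)=\mathbf1\{a_+(i)>a_-(j)\}$. Then
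$$|I(i,j)+I(i+L,j+L)-I(i+L,j)-I(i,j+L)|\le1.$$
Indeed, the value $2$ would require
$$a_+(i)>a_-(j)\ge a_+(i+L)>a_-(j+L)\ge a_+(i),$$
which is impossible. The value $-2$ gives the same cycle with $i$ and $i+L$ exchanged.

The error indicator is $I$ or $1-I$, according to the test label. Hence the expected error given the two class counts obeys the same inequality.

Average this inequality over $i\sim\mathrm{Bin}(m,\mathbb P(y=1))$, with $j=m-i$. The four terms have total sample sizes $m$, $m+2L$, $m+L$ and $m+L$. At each of these sizes, the true positive count is $i$ plus an independent binomial variable. Conditionally on that variable, it differs from the count in the corresponding term by a shift of at most $L$.

By unimodality, such a shift changes the law of $i$ in total variation by at most $L\max_t\mathbb P(i=t)=O(L/\sqrt{\rho_1m})$. Each of the four averages is therefore within this amount of the corresponding value of $e$. ∎
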